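# Max-affine regression without a warm start via a lifted first-order method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a maximum of $k$ affine functions on $\mathbb R^d$ from noisy observations, when the covariate distribution is unknown and no initial estimate is available. Gradient descent is known to converge locally if the covariates are sub-Gaussian and their one-dimensional marginals are anti-concentrated. Kim and Lee left initialization under these assumptions open. We show that the assumptions alone are insufficient: a statistical query algorithm needs resources exponential in $k$. We then show that anti-concentration of marginals of polylogarithmic dimension is sufficient. Under that condition, a stochastic gradient method on pseudo-moments learns every max-affine model in time quasi-polynomial in $k$, $d$, and the inverse accuracy. This covers nondegenerate sub-Gaussian covariates with independent coordinates or convex concentration, together with their mixtures and bounded reweightings. For smoothed covariates the time is $(dk/\epsilon)^{O(\log(k/\epsilon))}$, and a second statistical query bound matches the exponent $\log k$. The main geometric tool is a reverse form of Talagrand's comparison inequality for non-symmetric convex bodies.

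## 1 Introduction

In the *max-affine* model with $k$ pieces, a covariate $x\in\mathbb R^d$ produces the response
$$y=f(x)+z,\qquad f=\max_{j\in[k]}\ell_j,\qquad \ell_j(x)=\langle\theta_j,x\rangle+b_j. \tag{1}$$
We rescale so that $\|\theta_j\|\le1$ and $|b_j|\le1$. Of the noise we require only $\mathbb E[z\mid x]=0$ and $\mathbb Ez^2\le\sigma^2$. The model contains phase retrieval and ReLU regression, and it is the standard parametric model for convex regression.

The least squares problem for (1) is nonconvex. Magnani and Boyd [18] proposed alternating minimization, and Ghosh et al. [11] proved its local convergence. Kim and Lee [15] did the same for gradient descent (GD) and stochastic gradient descent (SGD). These analyses allow a broad class of covariate distributions, but they need a starting point near the truth. The accompanying spectral initialization [11] is justified only for Gaussian covariates, and it ends with a search whose cost is exponential in $k$. Kim and Lee ask whether it extends to their covariate model [15, Sections 2 and 5].

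In this paper, we show that it does not, and we give an algorithm to replace it. Its running time is controlled by the dimension at which the marginals of $x$ become strongly anti-concentrated.

### 1.1 Main results

The covariate model of [11, 15] consists of the following two conditions. We treat $\eta,\gamma,\zeta$ as constants.

**Assumption 1.1 (Sub-Gaussianity).** $\|\langle v,x\rangle\|_{\psi_2}\le\eta$ for every unit vector $v$.

**Assumption 1.2 (Anti-concentration).** $\mathbb P((\langle v,x\rangle+b)^2\le t)\le(\gamma t)^\zeta$ for every unit vector $v$, every $b\in\mathbb R$, and every $t>0$.

Let $\mathcal C_j$ be the set on which piece $j$ attains the maximum, with ties given to the smallest index. Put
$$\pi_j=\mathbb P(x\in\mathcal C_j),\qquad \pi_{\min}=\min_j\pi_j,\qquad \kappa=\min_{i\ne j}\|\theta_i-\theta_j\|.$$

**Definition 1.3.** The *small-ball dimension* $r(\alpha)$ is the least integer $r\ge1$ such that
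$$\mathbb P(\|Px\|\le1/r)\le\alpha/2\quad\text{for every orthogonal projection $P$ of rank $r$.}$$
The condition is vacuous for $r=d+1$.

**Theorem 1.4 (Informal).** *Under Assumption 1.1, every max-affine model can be learned to prediction error $\epsilon$ in time*
$$(1+\sigma^2)\exp\Big(\big(r(\alpha)\log(2d/\alpha)\big)^{O(1)}\Big),\qquad\alpha=(\epsilon/2k)^{C}.$$
*If Assumption 1.2 also holds and $\epsilon<\kappa/4$, all parameters are recovered within $\epsilon$ on taking $\alpha=(\epsilon\pi_{\min}/2k)^C$.*

The algorithm is given bounds on the parameters above and nothing else about the distribution. Its running time is quasi-polynomial whenever $r(\alpha)$ is polylogarithmic in $1/\alpha$. For sub-Gaussian $x$, we have $r(\alpha)=O(\log^2(1/\alpha))$ in each of the following cases.

- The $r$-dimensional marginals have densities at most $C^r$ for all $r$. The probability in Definition 1.3 is then at most $(2C/r)^r$.
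- The coordinates are independent with variances bounded below, as in the uniform and beta examples of [15]. The probability is at most $Ce^{-cr}$ by the Hanson–Wright inequality [21, Chapter 6].
- The covariance is bounded below, and convex Lipschitz functions of $x$ concentrate exponentially. Applying this to $\|Px\|$ gives the bound $Ce^{-c\sqrt r}$.
- The law is an arbitrary mixture of such laws with common constants, or has bounded density with respect to such a mixture.

Assumption 1.2 by itself gives only $r(\alpha)=O(\alpha^{-1/(2\zeta)})$. For fixed $k$, $\pi_{\min}$, and $\kappa$, this still yields an initialization in time quasi-polynomial in $d$ for the entire model of [15]. The dependence on $k$ is then exponential, and the next result shows that this is inherent.

**Theorem 1.5 (Informal).** *There are models satisfying Assumptions 1.1 and 1.2, with $d$, $\pi_{\min}^{-1}$, and $\kappa^{-1}$ polynomial in $k$, on which a statistical query algorithm needs $2^{\Omega(k)}$ queries or tolerance $2^{-\Omega(k)}$ to estimate the slopes within $\kappa/4$.*

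### 1.2 Related Work

**Relation to algorithms for Gaussian covariates:** The global algorithms of Ghosh et al. [11] and Gaitonde and Mossel [10] take time exponential in $k$. Zhou [22] recently obtained time $(dk/\epsilon)^{\mathrm{poly}(1/\Delta)}$ for standard Gaussian covariates and Gaussian noise, provided that $|\langle\theta_i,\theta_j\rangle|\le\|\theta_i\|^2-\Delta^2$ for all $i\ne j$. That algorithm is faster than ours when it applies with constant $\Delta$. Ours needs no such condition and no knowledge of the covariate law.

**Relation to multi-index models:** Functions of $k$ linear forms can be learned under non-Gaussian marginals by polynomial approximation, with degree bounds that are polynomial in $k$ or larger. See [17], and [7] for log-concave marginals. We know of no earlier guarantee for (1) that is quasi-polynomial in $k$, $d$, and $1/\epsilon$ for an unknown covariate distribution.

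**Relation to existing techniques:** Building a small cover of the parameters is the strategy of Diakonikolas and Kane [5]. Rounding a pseudo-distribution by Gaussian reweighting goes back to Barak, Kelner, and Steurer [1], and localization by random exponential tilts is developed by Eldan [9]. Talagrand's comparison inequality was brought to sum-of-squares algorithms in [4]. Our calibration step is the boosting procedure of [13], and related predictors were used for single-index models in [12].

For symmetric bodies, the reverse comparison in Lemma B.1 follows by duality from Pisier's $K$-convexity bound [19]. Our proof extends that argument to second order to remove symmetry. Bizeul and Klartag [2] proved the log-concave counterpart by stochastic localization. Our lower bounds use the hidden-subspace method of [8] and a planar symmetry similar to that of [6].

### 1.3 Organization and Notation

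Section 2 presents the lifted SGD, Section 3 the global algorithm, and Section 4 the lower bounds. Section 5 discusses limitations. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $B$ for the unit ball of $\mathbb R^d$, and $g$ for a standard Gaussian vector independent of everything else. Sets $K\subset\mathbb R^d$ are nonempty and compact. Their support function and Gaussian width are
$$h_K(u)=\max_{v\in K}\langle v,u\rangle,\qquad w(K)=\mathbb Eh_K(g).$$
For a polynomial $q$, $\|q\|_1$ is the $\ell_1$ norm of its coefficients. This norm is submultiplicative. "SoS" means a sum of squares of polynomials. The constants $c,C>0$ may change between occurrences.

We count arithmetic operations on reals and charge polynomial time for a semidefinite program. Every time bound also bounds the number of observations.

## 2 Convergence analysis of lifted SGD

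Every piece in (1) lies below the regression function. We first solve the problem of finding, approximately, any prescribed linear function with this property.

The input consists of independent copies of a pair $(x,\tilde y)$ and numbers $A,W,G\ge1$ such that $\mathbb E(\|x\|^2+\tilde y^2)\le G^2$ and
$$w(K)\le A\,\mathbb E[h_K(x)-\tilde y]+W\quad\text{for all }K\subset B. \tag{2}$$
Let $\lambda=32(W+4)$, and let $D$ be the least even integer with $D\ge64\lambda^2$. Set
$$\Gamma^2=2d^{2D+1}e^{8\lambda^2},\qquad L=4d\,\Gamma(AG+\lambda),\qquad T=\lceil(D+2)L^2\rceil.$$

The iterates lie in the closed convex set $\mathcal M$ of *pseudo-expectations on $B$*. These are the linear functionals $\mu$ on polynomials in $v\in\mathbb R^d$ of degree at most $D+2$ such that
$$\mu[1]=1,\qquad \mu[q^2]\ge0,\qquad \mu[q^2(1-\|v\|^2)]\ge0$$
whenever the degrees permit. We identify $\mu$ with its vector of monomial moments. For $u\in B$, evaluation at $u$ belongs to $\mathcal M$ and is denoted by $\delta_u$. Define
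$$\mathcal S(\mu)=\{s\text{ SoS}:\deg s\le D,\ \mu[s]=1,\ \|s\|_1\le\Gamma\},\qquad K(\mu)=\{\mu[s(v)v]:s\in\mathcal S(\mu)\}.$$
If $s$ is SoS of degree at most $D$ and $\mu[s]=1$, then $m=\mu[sv]$ satisfies $0\le\mu[s\|v-m\|^2]\le1-\|m\|^2$. In particular, $K(\mu)\subset B$.

The polynomial $e_D(t)=\sum_{i\le D}t^i/i!$ is positive, hence SoS. The *random tilt* of $\mu$ and its mean are
$$s_g(v)=\frac{e_D(\lambda\langle g,v\rangle)}{\mu[e_D(\lambda\langle g,v\rangle)]},\qquad m_g=\mu[s_g(v)v]\in B. \tag{3}$$
The denominator is positive, as shown in the proof of Lemma B.2.

Lifted SGD starts from $\mu_1=\delta_0$ and performs the following steps for $t=1,\dots,T$.

1. Draw a fresh pair $(x,\tilde y)$ and a fresh $g$. Form the tilt (3) of $\mu_t$.
2. Let $q_x$ be the maximizer of $\mu_t[s(v)\langle v,x\rangle]$ over $s\in\mathcal S(\mu_t)$ whose coefficient vector has least Euclidean norm.
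3. Form the polynomial
$$a_t(v)=A\,q_x(v)\big(\tilde y-\langle v,x\rangle\big)+\lambda\,s_g(v)\big(\|v-m_g\|^2-\tfrac1{16}\big). \tag{4}$$
4. Let $\mu_{t+1}$ be the Euclidean projection of $\mu_t+L^{-2}a_t$ onto $\mathcal M$, where $a_t$ is read as a coefficient vector.

The output $\hat v$ is the vector $m_g$ from a uniformly random iteration. The first term of (4) moves mass away from linear functions that exceed the response. The second moves mass away from the current output, so that the iterates explore all admissible linear functions.

**Theorem 2.1.** *Suppose that (2) holds. Lifted SGD runs in time $A^2G^2(2d)^{O(W^2)}$. For every $v^\star\in B$ such that $\langle v^\star,x\rangle\le\mathbb E[\tilde y\mid x]$ almost surely,*
$$\mathbb P\big(\|\hat v-v^\star\|\le1/4\big)\ge\tfrac18e^{-8\lambda^2}.$$

*Proof.* See Appendix C. ∎

## 3 Convergence analysis of the global algorithm

Theorem 2.1 gives constant accuracy. To improve an estimate of a piece, we subtract it from the response, rescale, and apply the theorem on a region where the estimate nearly touches $f$. This requires (2) for conditional distributions.

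**Definition 3.1.** Let $\alpha\in(0,1/2]$ and $A,\tau\ge1$, with $\tau^2\ge\log(1/\alpha)$. The covariate is *$(A,\tau,\alpha)$-regular* if
$$\mathbb E(|\langle v,x\rangle|-\tau)_+^2\le\alpha^2\quad\text{for all }v\in B, \tag{5}$$
$$w(K)\le A\big(\mathbb E[h_K(x)\mid x\in\mathcal E]+\tau\big)\quad\text{whenever }K\subset B\text{ and }\mathbb P(x\in\mathcal E)\ge\alpha. \tag{6}$$

**Theorem 3.2.** *The covariate is $(A,\tau,\alpha)$-regular in each of the following cases.*

*(a) It satisfies Assumption 1.1. Here $\tau=C\sqrt{\log(1/\alpha)}$ and $A=C\,r(\alpha)^{10}\tau^5\log^3(2d)$.*

*(b) It has density at most $M$ with respect to the law of $x_0+\varsigma g$, where $x_0$ satisfies Assumption 1.1 and $M,\varsigma>0$ are constants. Here $\tau=C\sqrt{\log(1/\alpha)}$ and $A=C$.*

*(c) It is isotropic and log-concave. Here $\tau=C\sqrt{\log(2d)}\log(1/\alpha)$ and $A=C\log(2d)$.*

*Proof.* See Appendix D.1. ∎

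A *node* is a pair $(\ell,\rho)$ consisting of an affine function $\ell=\langle\theta,\cdot\rangle+b$ and a radius $\rho$. It *covers* piece $j$ if $\|\theta-\theta_j\|\le\rho$ and $|b-b_j|\le\rho$.

The algorithm starts with the list containing only $(0,1)$ and never deletes a node. With $N=\lceil\log_2(1/\alpha)\rceil$ and $\delta=\alpha4^{-N}$, it repeats the following round $N$ times.

1. **Calibration.** Using Lemma B.3, compute a function $\hat f$ such that
$$\big|\mathbb E[(y-\hat f(x))\mathbf 1_{\{x\in S\}}]\big|\le\delta \tag{7}$$
for $S=\mathbb R^d$ and, for every node, for $S=\{\hat f\le\ell-2\tau\rho\}$ and $S=\{\hat f\le\ell+18\tau\rho\}$. The last set is the *window* of the node.
2. **Refinement.** For every node, run lifted SGD $\lceil e^{CA^2\tau^2}\rceil$ times on fresh observations from its window, with
$$\tilde y=1+(y-\ell(x))/\rho,\qquad W=21A\tau,\qquad G^2=C(1+\sigma^2)dk\tau^2\alpha^{-5}.$$
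Abandon a run if $\lceil2T/\alpha\rceil$ observations do not supply $T$ points in the window. For each output $\hat v$, add the four nodes with slope $\theta+\rho\hat v$, intercepts $b\pm\rho/4$ and $b\pm3\rho/4$, and radius $\rho/4$.

Finally, it calibrates once more and clips $\hat f$ to $[-2\tau,2\tau]$ to obtain the predictor $\bar f$.

**Theorem 3.3.** *Let $x$ be $(A,\tau,\alpha)$-regular with $\alpha\le1/(2k)$. The algorithm runs in time*
$$(1+\sigma^2)(d/\alpha)^{O(A^2\tau^2)}.$$
*Let $\rho_j$ be the smallest radius of a node in the final list that covers piece $j$. With probability at least $1-\alpha$,*
$$\sum_{j=1}^k\pi_j\rho_j\le5k\alpha\qquad\text{and}\qquad\mathbb E_x(\bar f(x)-f(x))^2\le Ck\tau^2\alpha.$$

*Proof.* See Appendix D.2. ∎

**Corollary 3.4.** *Suppose in addition that Assumption 1.2 holds, $0<\epsilon<\min(\kappa,1)/4$, and $\alpha\le(\epsilon\pi_{\min}/(2k\tau))^C$. Within the same time bound and with probability at least $1-2\alpha$, one can select $k$ nodes whose coefficient vectors are within $\epsilon$ of $(\theta_1,b_1),\dots,(\theta_k,b_k)$, up to a permutation.*

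*Proof.* See Appendix D.3. ∎

We make three remarks on these results.

- First, in case (a) of Theorem 3.2 the time is $(1+\sigma^2)\exp(O(r(\alpha)^{20}\log^{13}(d/\alpha)))$. This gives Theorem 1.4. In case (b), prediction error $\epsilon\le1/2$ costs $(1+\sigma^2)(dk/\epsilon)^{O(\log(k/\epsilon))}$.
- Second, prediction requires no separation and no lower bound on the $\pi_j$. The slopes may be linearly dependent, and $k$ may exceed $d$.
- Third, the local theorems of [15] start from a neighborhood whose radius is $\kappa$ times a factor that is at most $1/4$ and at least inverse polynomial in $k/\pi_{\min}$. Corollary 3.4 supplies such a starting point.

## 4 Lower bounds

A *statistical query* of tolerance $\delta$ submits a function $q(x,y)\in[-1,1]$ and receives its expectation up to an adversarial error $\delta$. It models an average over about $\delta^{-2}$ observations. An algorithm *initializes* a family of models if, on every member, it returns all slopes within $\kappa/4$, up to a permutation, with probability at least $1/2$.

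In this section $k$ is sufficiently large, and $z\sim\mathrm{Normal}(0,\sigma^2)$ is independent of $x$, for any $\sigma\in(0,1]$.

**Theorem 4.1.** *There is a family of models with $k+1$ pieces, $d\le k^8$, and $\min(\pi_{\min},\kappa)\ge k^{-6}$, satisfying Assumptions 1.1 and 1.2 with absolute constants, that cannot be initialized with $2^k$ queries of tolerance $2^{-k}/\sqrt\sigma$.*

*Proof.* See Appendix E.1. ∎

Since $r(\alpha)\le d+1$, a cost of $\exp(r(\alpha)^{\Omega(1)})$ is unavoidable in the worst case for such algorithms. The next theorem concerns case (b) of Theorem 3.2.

**Theorem 4.2.** *For $d\ge Ck^2$, there is a family of models with $k$ orthonormal slopes, zero intercepts, $\pi_j=1/k$, and covariate density at most $10$ times the standard Gaussian density, that cannot be initialized with $e^{c\sqrt d}$ queries of tolerance $d^{-c\log k}/\sqrt\sigma$. Every member satisfies $\mathbb E[x\mid y]=0$ and $\mathbb E[xx^\top\mid y]=I$.*

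*Proof.* See Appendix E.2. ∎

Corollary 3.4 initializes this family in time $d^{O(\log k)}$, so the exponents match. The moments $\mathbb E[yx]$ and $\mathbb E[y(xx^\top-I)]$, on which the spectral method of [11] is based, vanish on this family.

## 5 Discussion

One-dimensional anti-concentration supports local convergence, but finding the region of convergence can still be exponentially hard. Anti-concentration in polylogarithmic dimension makes the whole problem quasi-polynomial.

These results concern computational complexity. The exponents are large, the sample size is also quasi-polynomial, and we have not tested the algorithm numerically. The lower bounds apply to statistical query algorithms. It would be useful to determine the correct power of $r(\alpha)$, and to replace the pseudo-moments by an overparameterized max-affine model that can be trained directly.

## A Tools

**Lemma A.1 (Talagrand's comparison inequality [21, Sections 8.5–8.6]).** *If $x$ is centered and satisfies Assumption 1.1, and $0\in K$, then $\|h_K(x)\|_{L_6}\le C\eta\,w(K)$ for an absolute constant $C$.*

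This is the integrated tail bound, combined with $\operatorname{diam}K\le\sqrt{2\pi}\,w(K)$.

**Lemma A.2 (Markov and Chebyshev [20, Chapter 2]).** *Let $q$ be a real polynomial of degree at most $m$ with $|q|\le1$ on $[-1,1]$. Its $i$th coefficient is at most $m^i/i!$ in absolute value. Moreover, $|q'|\le m^2$ on $[-1,1]$, and $|q(t)|\le(2|t|)^m$ for $|t|\ge1$.*

**Lemma A.3 (Gaussian analysis [14, 3]).** *The following hold under the standard Gaussian measure.*

*(i) A polynomial of degree $m$ satisfies $\|q\|_{L_p}\le(p-1)^{m/2}\|q\|_{L_2}$ for $p\ge2$.*

*(ii) A nonzero quadratic polynomial satisfies $\mathbb P(|q|\le t\|q\|_{L_2})\le C\sqrt t$.*

*(iii) The orthonormal Hermite polynomials satisfy $\sum_is^iH_i(t)^2=(1-s^2)^{-1/2}e^{t^2s/(1+s)}$ for $0\le s<1$.*

*(iv) If $U,U'$ have orthonormal columns and $\psi$ is orthogonal to all polynomials of degree less than $m$, then $|\mathbb E\,\psi(U^\top g)\psi(U'^\top g)|\le\|U^\top U'\|^m\|\psi\|_{L_2}^2$.*

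We also use the following consequence of Jensen's inequality. If a probability measure $\nu$ has density at most $M$ with respect to $\mathbb P$, then
$$\mathbb E_\nu Y\le s^{-1}\log(M\,\mathbb Ee^{sY})\quad\text{for all }s>0. \tag{8}$$

## B Supporting lemmas

### B.1 A reverse comparison inequality

**Lemma B.1.** *Let $x$ be centered, satisfy Assumption 1.1, and have covariance at least $I$. There is an absolute constant $C$ such that every $K$ satisfies*
$$w(K)\le C\eta^5\log^3(2d)\,\mathbb Eh_K(x).$$

*Proof.* The covariance bound implies $\eta\ge1$. By taking the convex hull, adding a small ball, and passing to a limit, we may assume that $K$ is a convex body. Write $h=h_K$ and $w=w(K)$. The gradient $V=\nabla h$ exists almost everywhere and takes values in $K$. Both sides of the claim are translation invariant, so assume $\mathbb EV(g)=0$. Then $0\in K$ and $h\ge0$.

Let $M=\mathbb E[V(g)g^\top]$, so that $\operatorname{tr}M=w$. For a unit vector $u$, let $g'$ be the reflection of $g$ across $u^\perp$. Monotonicity of $V$ gives
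$$0\le\mathbb E\langle V(g)-V(g'),g-g'\rangle=4\langle u,Mu\rangle.$$
The symmetric part of $M$ is therefore positive semidefinite, and
$$w\le\mathbb E\langle x,Mx\rangle. \tag{9}$$

**Step 1:** We bound the Hermite components of $V$. Let $\|\cdot\|_X$ be the norm with unit ball $K-K$. Its dual norm is $h(u)+h(-u)$. For a vector-valued function $F$, put $\|F\|_*=(\mathbb E\|F(g)\|_X^2)^{1/2}$.

Let $V_i$ be the component of $V$ of Hermite degree $i$. Thus $V_0=0$ and $V_1(g)=Mg$. By John's theorem, $\|\cdot\|_X$ is within a factor $\sqrt d$ of a Hilbert norm, so $\|V_i\|_*\le\sqrt d$. For $|s|\le1$ and an independent copy $g''$ of $g$,
$$\sum_{i\ge1}s^iV_i(g)=\mathbb E_{g''}V\big(sg+\sqrt{1-s^2}\,g''\big)\in K. \tag{10}$$

Let $m_0=\lceil\log_2(2d)\rceil$. For $m\ge m_0$ and $|s|\le1/2$, (10) gives $\|\sum_{i\le m}s^iV_i\|_*\le1+2^{-m}\sqrt d\le2$. Apply Lemma A.2 to each linear functional of this polynomial in $s$, with $m=im_0$. We obtain
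$$\|V_i\|_*\le2(2im_0)^i/i!\le2\Lambda^i,\qquad\Lambda=2em_0.$$
For $0<s\le1/(2\Lambda)$, the remainder $R=\sum_{i\ge2}s^iV_i$ therefore satisfies $\|R\|_*\le4\vartheta$, where $\vartheta=(\Lambda s)^2$.

**Step 2:** We transfer the linear component from $g$ to $x$. Define
$$p(u)=h(u)+\vartheta\big(h(u)+h(-u)\big),\qquad Z(u')=\max_{p(u)\le1}\langle u,Mu'\rangle.$$
By (10), for all $u$,
$$s\langle u,Mg\rangle\le h(u)+\|R(g)\|_X\big(h(u)+h(-u)\big)\le\big(1+\|R(g)\|_X/\vartheta\big)p(u).$$
Hence $\mathbb EZ(g)\le5/s$. The function $Z$ is the support function of a compact set containing $0$. Lemma A.1 gives $\|Z(x)\|_{L_6}\le C\eta/s$ and $\|h(\pm x)\|_{L_2}\le C\eta w$.

Now combine (9), the bound $\langle x,Mx\rangle\le Z(x)p(x)$, Hölder's inequality, and $\|h\|_{L_{6/5}}\le\|h\|_{L_1}^{2/3}\|h\|_{L_2}^{1/3}$. The result is
$$w\le\frac{C\eta}{s}\big(\mathbb Eh(x)\big)^{2/3}(\eta w)^{1/3}+C\eta^2\Lambda^2s\,w.$$
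Choose $s=c/(\eta\Lambda)^2$ so that the last term is at most $w/2$. Rearranging yields $w\le C\eta^2s^{-3/2}\mathbb Eh(x)$, which is the claim. ∎

### B.2 Random tilts

**Lemma B.2.** *For every $\mu\in\mathcal M$ and $u\in B$, the tilt (3) satisfies*
$$\mathbb Es_g(u)^2\le2e^{8\lambda^2},\qquad\mathbb E\|s_g\|_1^2\le\Gamma^2/d,\qquad\lambda\,\mathbb E\,\mu\big[s_g\|v-m_g\|^2\big]\le w(K(\mu))+3.$$

*Proof.* Put $\bar v=\mu[v]\in B$, $\xi=\lambda\langle g,v\rangle$, and $Z_g=\mu[e_D(\xi)]$. Since $D$ is even, Taylor's formula gives $e^{-|t|}\le e_D(t)\le e^{|t|}$. Also $e_D''=e_{D-2}>0$. Thus $e_D$ minus any of its tangent lines is a nonnegative univariate polynomial, hence SoS. It follows that
$$Z_g\ge e_D(\lambda\langle g,\bar v\rangle)\ge e^{-\lambda|\langle g,\bar v\rangle|}. \tag{11}$$
Consequently,
$$s_g(u)\le e^{\lambda|\langle g,u\rangle|+\lambda|\langle g,\bar v\rangle|},\qquad\|s_g\|_1\le d^De^{\lambda\|g\|_1/d+\lambda|\langle g,\bar v\rangle|}.$$
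By convexity, both exponentials have second moment at most $\mathbb Ee^{4\lambda|g_1|}\le2e^{8\lambda^2}$. This proves the first two bounds.

By Markov's inequality, $s_g\in\mathcal S(\mu)$ outside an event of probability at most $1/d$. Cauchy–Schwarz then gives
$$\mathbb E\langle g,m_g\rangle\le w(K(\mu))+2. \tag{12}$$
The map $g\mapsto m_g$ is rational, and its denominator is at least $\min e_D>0$. Gaussian integration by parts therefore gives $\mathbb E\langle g,m_g\rangle=\mathbb E\operatorname{div}m_g$. Differentiating,
$$\operatorname{div}m_g=\frac{\lambda\,\mu[e_{D-1}(\xi)\langle v,v-m_g\rangle]}{Z_g}=\lambda\mu\big[s_g\|v-m_g\|^2\big]-\frac{\lambda\,\mu[\xi^D\langle v,v-m_g\rangle]}{D!\,Z_g}. \tag{13}$$
The identity
$$2-\langle v,v-m\rangle=\tfrac32(1-\|v\|^2)+\tfrac12\|v+m\|^2+\tfrac12(1-\|m\|^2)$$
shows that $\mu[\xi^D\langle v,v-m_g\rangle]\le2\mu[\xi^D]$.

By (11) and a Gaussian change of variables,
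$$\mathbb E\frac{\mu[\xi^D]}{Z_g}\le\lambda^De^{\lambda^2/2}\sum_\pm\mathbb E\,\mu\big[\langle g\pm\lambda\bar v,v\rangle^D\big]\le(2\lambda)^De^{\lambda^2/2}\big(D^{D/2}+\lambda^D\big).$$
The second inequality uses three facts:

- The nonnegative binary form $2^{D-1}(a^D+b^D)-(a+b)^D$ is SoS.
- $\mathbb E\langle g,v\rangle^D=(D-1)!!\,\|v\|^D$.
- $\mu[q^{D/2}]\le1$ for $q=\|v\|^2$ and for $q=\langle\bar v,v\rangle^2$. Indeed, $1-q^{D/2}=(1-q)\sum_{i<D/2}q^i$, and $1-q$ is $1-\|v\|^2$ plus an SoS.

Since $D!\ge(D/e)^D$ and $D\ge64\lambda^2$, the subtracted term in (13) has expectation at most $4\lambda e^{\lambda^2/2}(e/4)^{64\lambda^2}\le1$. Combining this with (12) finishes the proof. ∎

### B.3 Calibration

**Lemma B.3.** *Assume (5), and let $\mathcal F$ be a finite set of affine functions. In time $(1+\sigma^2)\,\mathrm{poly}(d,k,\tau,|\mathcal F|,1/\delta,1/\delta')$ and with probability at least $1-\delta'$, one can compute $\hat f$ satisfying (7) for $S=\mathbb R^d$ and for all $S=\{\hat f\le\ell\}$ with $\ell\in\mathcal F$.*

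*Proof.* Start with $\hat f=0$. Estimate each of the required expectations within $\delta/4$ from fresh observations. If every estimate is at most $3\delta/4$ in absolute value, stop. Otherwise, add $\pm(\delta/2)\mathbf 1_S$ to $\hat f$ for an offending set $S$, using the sign of its estimate, and repeat.

Each update lowers $\mathbb E(f-\hat f)^2$ by at least $\delta^2/4$. By (5), its initial value is at most $9k\tau^2$, so there are at most $36k\tau^2/\delta^2$ updates. All variances are at most $9k\tau^2+\sigma^2$, and Chebyshev's inequality with a union bound gives the sample size. To evaluate $\hat f$ at a point, replay the updates. ∎

## C Proof of Theorem 2.1

Each iteration solves semidefinite programs of size $(2d)^{O(D)}$, which gives the time bound. We prove the probability bound in three steps.

**Step 1:** We evaluate $a_t$ at the iterate. Condition on $\mu_t$ and put $K=K(\mu_t)$. By the choice of $q_x$, we have $\mu_t[q_x(\tilde y-\langle v,x\rangle)]=\tilde y-h_K(x)$. Lemma B.2 and (2) give
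$$\mathbb E\,\mu_t[a_t]\le A\,\mathbb E[\tilde y-h_K(x)]+w(K)+3-\lambda/16\le W+3-\lambda/16.$$

**Step 2:** We compare the iterates with $\delta_{v^\star}$. Lemma B.2 and submultiplicativity give $\mathbb E\|a_t\|_1^2\le L^2$. Projection onto $\mathcal M$ does not increase the distance to $\delta_{v^\star}$, so
$$\|\mu_{t+1}-\delta_{v^\star}\|^2\le\|\mu_t-\delta_{v^\star}\|^2-2L^{-2}\big(a_t(v^\star)-\mu_t[a_t]\big)+L^{-4}\|a_t\|_1^2.$$
Moreover, $\|\mu_1-\delta_{v^\star}\|^2\le\sum_{i=1}^{D+2}\|v^\star\|^{2i}\le D+2$. Summing over $t$ and using Step 1,
$$\frac1T\sum_{t=1}^T\mathbb Ea_t(v^\star)\le W+3-\frac\lambda{16}+\frac{(D+2)L^2}{2T}+\frac12\le-\frac\lambda{32}.$$

**Step 3:** We evaluate $a_t$ at $v^\star$. The number $q_x(v^\star)$ is nonnegative and depends only on $\mu_t$ and $x$. The first term of (4) thus has nonnegative expectation at $v^\star$, and
$$\mathbb Ea_t(v^\star)\ge-\frac\lambda{16}\,\mathbb E\big[s_g(v^\star)\mathbf 1_{\{\|m_g-v^\star\|\le1/4\}}\big].$$
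By Step 2, the last expectation is at least $1/2$ for a uniformly random iteration. Cauchy–Schwarz and Lemma B.2 give $1/4\le2e^{8\lambda^2}\,\mathbb P(\|\hat v-v^\star\|\le1/4)$. ∎

## D Proofs for Section 3

### D.1 Proof of Theorem 3.2

In every case, (5) follows by integrating the sub-Gaussian or sub-exponential tails of the marginals. To prove (6), let $\nu$ denote the conditional law given $x\in\mathcal E$.

(a) Under $\nu$, we have $\mathbb E_\nu e^{\langle v,x\rangle^2/\eta^2}\le2/\alpha$ for $v\in B$. By Jensen's inequality, $x$ is then sub-Gaussian with constant $\eta\sqrt{\log_2(2/\alpha)}$. Choose the constant in $\tau$ so that $\tau\ge2$ and $\bar x=\mathbb E_\nu x$ has norm at most $\tau/2$.

Put $r=r(\alpha)$. Every projection of rank $r$ satisfies $\nu(\|Px\|>1/r)\ge1/2$, so $\mathbb E_\nu\|Px\|^2\ge1/(2r^2)$. Hence $\mathbb E_\nu xx^\top$ has fewer than $r$ eigenvalues below $1/(2r^3)$. By interlacing, the covariance under $\nu$ has at most $r$ such eigenvalues. Let $Q$ project onto the span of their eigenvectors.

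The vector $x'=x-\bar x+Qg$ is centered and $C\tau$-sub-Gaussian, and its covariance is at least $I/(2r^3)$. Lemma B.1, applied to $\sqrt{2r^3}\,x'$, gives
$$w(K)\le Cr^9\tau^5\log^3(2d)\big(\mathbb E_\nu h_K(x)+\tau+\sqrt r\big).$$
Since $\mathbb E_\nu h_K(x)+\tau\ge\tau-\|\bar x\|\ge1$, the term $\sqrt r$ can be absorbed into $A$.

(b) Regard $\nu$ as a reweighting of the pair $(x_0,g)$ with density at most $M/\alpha$. The function $\psi(u)=\mathbb Eh_K(u+\varsigma g)$ is convex and $1$-Lipschitz, and $\psi(0)=\varsigma w(K)$. Gaussian concentration and (8) give
$$\mathbb E_\nu[\psi(x_0)-h_K(x)]\le\tau/2,\qquad\|\mathbb E_\nu x_0\|\le\tau/2.$$
By Jensen's inequality, $\mathbb E_\nu h_K(x)\ge\varsigma w(K)-\tau$.

(c) By [2, Corollary 1.6], $w(K)\le C\log(2d)\,\mathbb Eh_K(x)$ when $0\in K$, and hence for every $K$ by translation. The Poincaré constant of $x$ is at most $C\log(2d)$ by [16]. Thus $h_K(x)$ concentrates exponentially at scale $C\sqrt{\log(2d)}$, and (8) gives $\mathbb Eh_K(x)\le\mathbb E_\nu h_K(x)+\tau$. ∎

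### D.2 Proof of Theorem 3.3

Each round multiplies the length of the list by $e^{O(A^2\tau^2)}$. The final length is thus $\alpha^{-O(A^2\tau^2)}$, and the time bound follows from Theorem 2.1 and Lemma B.3. We take $\delta'=\alpha/(2N+2)$, so all calibrations succeed with probability at least $1-\alpha/2$.

Fix a round. Let $(\tilde\ell_j,\rho_j)$ be a node of smallest radius covering piece $j$, and let $\mathcal E_j$ be its window. Define
$$\Phi=\sum_j\pi_j\rho_j,\qquad\omega_j=\big(|\ell_j-\tilde\ell_j|-2\tau\rho_j\big)_+.$$
By (5), $\mathbb E\omega_j\le\alpha$. We show that $\Phi$ contracts.

**Step 1:** We bound the error of $\hat f$. Since $f\ge\ell_j\ge\tilde\ell_j-2\tau\rho_j-\omega_j$, applying (7) to $\{\hat f\le\tilde\ell_j-2\tau\rho_j\}$ gives
$$\mathbb E(\tilde\ell_j-2\tau\rho_j-\hat f)_+\le\alpha+\delta\le2\alpha.$$
On $\mathcal C_j$, we have $f-\hat f\le4\tau\rho_j+\omega_j+(\tilde\ell_j-2\tau\rho_j-\hat f)_+$. Summing over $j$, and then using (7) with $S=\mathbb R^d$, yields
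$$\mathbb E(f-\hat f)_+\le4\tau\Phi+3k\alpha,\qquad\mathbb E(\hat f-f)_+\le4\tau\Phi+4k\alpha. \tag{14}$$

**Step 2:** We show that pieces with small windows contribute little. Let $J=\{j:\mathbb P(x\in\mathcal E_j)<\alpha\}$. On $\mathcal C_j\setminus\mathcal E_j$, we have $16\tau\rho_j\le(\hat f-f)_++\omega_j$. These sets are disjoint, so (14) gives
$$16\tau\sum_{j\in J}\rho_j(\pi_j-\alpha)\le4\tau\Phi+5k\alpha.$$
Therefore $\sum_{j\in J}\pi_j\rho_j\le\Phi/4+2k\alpha$.

**Step 3:** We show that every other piece is refined. Let $j\notin J$, let $\theta$ be the slope of $\tilde\ell_j$, and put $v^\star=(\theta_j-\theta)/\rho_j\in B$. Then
$$\langle v^\star,x\rangle\le1+(\ell_j(x)-\tilde\ell_j(x))/\rho_j\le\mathbb E[\tilde y\mid x].$$
The definition of the window, (7), and $\rho_j\ge4^{-N}$ give
$$\mathbb E[\tilde y\mid x\in\mathcal E_j]\le1+18\tau+\frac{\delta}{\alpha\rho_j}\le20\tau.$$
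Together with (6), this proves (2) for the conditional law, with $W=21A\tau$. The required second moment bound $G^2$ follows from (5), $\mathbb P(x\in\mathcal E_j)\ge\alpha$, and $\rho_j\ge\alpha^2/4$.

By Markov's inequality, a run is abandoned with probability at most $1/2$. Otherwise, its observations are independent with the conditional law. By Theorem 2.1, each run thus produces a covering node of radius $\rho_j/4$ with probability at least $e^{-8\lambda^2}/16$. Since $\lambda=O(A\tau)$ and $\log(2kN/\alpha)=O(\tau^2)$, all runs for this node fail with probability at most $\alpha/(2kN)$.

Consequently, with probability at least $1-\alpha$, every round replaces $\Phi$ by at most $\Phi/2+2k\alpha$. Initially $\Phi=1$, so finally $\Phi\le2^{-N}+4k\alpha\le5k\alpha$. For the last calibration, (14) gives
$$\mathbb E|\hat f-f|\le47k\tau\alpha. \tag{15}$$
Let $f_c$ be $f$ clipped to $[-2\tau,2\tau]$. Then $\mathbb E(\bar f-f_c)^2\le4\tau\,\mathbb E|\hat f-f|$, and $\mathbb E(f-f_c)^2\le k\alpha^2$ by (5). This proves the prediction bound. ∎

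### D.3 Proof of Corollary 3.4

By (5), (15), and Theorem 3.3, the number $\Delta=47k\tau\alpha/\pi_{\min}$ bounds both $\mathbb E|\hat f-f|$ and $\mathbb E|\tilde\ell_j-\ell_j|$. Put $t=8\Delta/\pi_{\min}$, and give each node the score
$$p(\ell)=\mathbb P(|\hat f-\ell|\le2t).$$
Markov's inequality shows that $p(\tilde\ell_j)\ge3\pi_{\min}/4$.

Suppose the coefficient vector of $\ell$ is farther than $\epsilon$ from every $(\theta_j,b_j)$. For a given $j$, write $\ell-\ell_j=\langle u,\cdot\rangle+b$. The hypothesis on $\alpha$ ensures $t\le\epsilon/12$. We bound $\mathbb P(|\ell-\ell_j|\le3t)$ in two cases.

- If $\|u\|^2\ge t\epsilon$, Assumption 1.2 gives the bound $(9\gamma t/\epsilon)^\zeta$.
- Otherwise $|b|\ge\epsilon/2$, so the event forces $|\langle u,x\rangle|\ge\epsilon/4$. Chebyshev's inequality gives the bound $64\tau^2t/\epsilon$.

For a large enough exponent $C$ in the hypothesis, it follows that
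$$p(\ell)\le\pi_{\min}/8+\sum_j\mathbb P(|\ell-\ell_j|\le3t)\le\pi_{\min}/4.$$

Estimate all scores within $\pi_{\min}/5$, with failure probability $\alpha$, and keep the nodes whose estimate is at least $\pi_{\min}/2$. Every survivor is within $\epsilon$ of a true piece. Each $\tilde\ell_j$ survives and is within $\sqrt2\rho_j\le\epsilon$ of piece $j$. Since $\kappa>4\epsilon$, a maximal set of survivors with pairwise distances exceeding $2\epsilon$ contains exactly one node for each piece. ∎

## E Proofs for Section 4

Both theorems use the following version of the argument in [8].

**Lemma E.1.** *Let $u\in\mathbb R^p$ have density at most $M$ with respect to the standard Gaussian measure. Suppose that $F(u)$ lies in an interval of length $1$, and that the conditional moments of $u$ given $F(u)$ are standard Gaussian in all degrees less than $m$. For an $n\times p$ matrix $U$ with orthonormal columns, let $\mathbb P_U$ be the law of*
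$$\xi=Uu+(I-UU^\top)g,\qquad y=F(u)+z.$$
*If $n\ge Cp^2$, there is a set $\mathcal U$ of $\lfloor e^{\sqrt n/20}\rfloor$ such matrices with $\|U^\top U'\|\le n^{-1/4}$ for $U\ne U'$. An algorithm making $Q$ queries of tolerance $\delta\ge2\sqrt{M/\sigma}\,n^{-m/8}$ identifies a uniformly random $U\in\mathcal U$ with probability at most $(Qn^{m/4}+1)/|\mathcal U|$.*

*Proof.* For independent uniformly random $U,U'$, spherical concentration and two $1/4$-nets give $\mathbb P(\|U^\top U'\|>n^{-1/4})\le2\cdot81^pe^{-\sqrt n/8}$. A union bound produces $\mathcal U$.

Under $\mathbb P_0$, let $\xi$ be standard Gaussian and independent of $y$, with the marginal law of $y$ unchanged. Put $L_U=d\mathbb P_U/d\mathbb P_0$, and let $\varphi_\sigma$ be the noise density. Then
$$\mathbb E_0L_U^2\le M\int\frac{\mathbb E_u\varphi_\sigma(y-F(u))^2}{\mathbb E_u\varphi_\sigma(y-F(u))}\,dy\le M\int\sup_u\varphi_\sigma(y-F(u))\,dy\le\chi:=\frac{2M}\sigma.$$
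For fixed $y$, $L_U-1$ is a function of $U^\top\xi$ orthogonal to polynomials of degree less than $m$. Lemma A.3(iv) gives $|\mathbb E_0(L_U-1)(L_{U'}-1)|\le\chi n^{-m/4}$ for $U\ne U'$.

Suppose a query has $|\mathbb E_Uq-\mathbb E_0q|>\delta$ for $b$ matrices $U$. Sum these differences with their signs and apply Cauchy–Schwarz. This gives $b^2\delta^2\le\chi(b+b^2n^{-m/4})$, so $b\le n^{m/4}$.

Let the oracle answer $\mathbb E_0q$ whenever that answer is allowed. For a fixed random seed, all but $Qn^{m/4}$ matrices lead to the same transcript. The resulting output is correct for at most one of them. ∎

### E.1 Proof of Theorem 4.1

**Step 1:** We construct a radius with Gaussian moments that stays away from zero. Let $\mathcal I=[1/(50k^2),k^2]$, and let $q$ have degree at most $k$ with $\max_{[0,1]}|q|=1$. By Lemma A.2, $|q'|\le2k^2$ on $[0,1]$ and $|q(t)|\le(4t)^k$ for $t\ge1$. Therefore
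$$\int_0^1|q|e^{-t}dt\ge\frac1{4ek^2},\qquad\int_{[0,\infty)\setminus\mathcal I}|q|e^{-t}dt\le\frac1{50k^2}+o(k^{-2}).$$
Hence the functional $q\mapsto\int_{[0,\infty)\setminus\mathcal I}qe^{-t}dt$ has norm at most $1$ on these polynomials in $L_1(\mathcal I,e^{-t}dt)$.

By the Hahn–Banach theorem, it is represented by a function $\psi$ with $|\psi|\le1$. The density $(1+\psi(t))e^{-t}$ on $\mathcal I$ then has the moments of the exponential law up to degree $k$. Let $R^2/2$ have this density. Note that $1/(5k)\le R\le2k$.

**Step 2:** We construct a planar model. Independently of $R$ and of each other, draw $s$ uniformly from $[-1/(5k^2),1/(5k^2)]$ and $J$ uniformly from $[2k]$. Let $u\in\mathbb R^2\cong\mathbb C$ have modulus $R$ and argument $\pi J/k+\arcsin(s/R)$.

For $j\in[k]$, let $w_j$ be a unit normal to the line at angle $\pi j/k$. Since $|\arcsin(s/R)|\le\pi/(2k)$, we have $\min_j\langle w_j,u\rangle^2=s^2$. Put $n=k^4$ and
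$$F(u)=-\min_j\langle w_j,u\rangle^2/(4n^2).$$

Given $R$, the density of the argument is at most $5k^2/2$. Thus $u$ has density at most $M=32k^2$ with respect to the Gaussian measure. Given $s$, averaging over $J$ annihilates $u^a\bar u^b$ for $0<|a-b|<2k$. The moments with $a=b\le k$ are Gaussian by Step 1. Lemma E.1 therefore applies with $m=2k$.

**Step 3:** We turn this into a max-affine model. Identify the symmetric $n\times n$ matrices, with the Frobenius norm, with $\mathbb R^{d-1}$. Here $d=n(n+1)/2+1\le k^8$. Given $(\xi,y)\sim\mathbb P_U$, toss a coin with success probability $p_0=1/(M\sqrt n)$, and generate a covariate $x=(X,t)$ as follows.

- If the coin succeeds and $\|\xi\|^2\le4n$, set $X=\xi\xi^\top/(4n)$, draw $t$ uniformly from $[-3,-2]$, and keep the response $y$.
- Otherwise, draw $X$ uniformly from $[-1,1]^{d-1}$ and $t$ uniformly from $[2,3]$. The response is $t$ plus fresh noise.

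This transformation does not use $U$, so a query to its output is a query to $\mathbb P_U$. The output follows (1) with the pieces
$$\ell_0(x)=t,\qquad\ell_j(x)=-\langle Uw_j,XUw_j\rangle/n\quad(j\in[k]).$$
Indeed, $|\ell_j|\le1$ for $j\ge1$ in both branches. The maximum is thus $F(u)$ in the first branch and $t$ in the second.

The event $\|\xi\|^2\le4n$ is independent of $J$ and has probability at least $3/4$. Hence $\pi_{\min}\ge3p_0/(4k)\ge k^{-6}$. Also $\kappa=\sqrt2\sin(\pi/k)/n\ge k^{-6}$.

**Step 4:** We verify the assumptions. Assumption 1.1 holds because $\|x\|\le4$ in the first branch, and the coordinates are independent and bounded in the second.

For Assumption 1.2, take a unit vector $(V,v_0)$ and consider the event $|\langle V,X\rangle+v_0t+b|\le\epsilon$, where $\epsilon\le1$. If $|v_0|\ge1/2$, the randomness of $t$ bounds its probability by $C\epsilon$. Otherwise $\|V\|_F\ge1/2$. The second branch contributes at most $C\epsilon$, since unit marginals of the cube have uniformly bounded densities. Because $\operatorname{Var}(g^\top Vg)=2\|V\|_F^2$, Lemma A.3(ii) bounds the contribution of the first branch by $Cp_0M\sqrt{n\epsilon}=C\sqrt\epsilon$. Thus Assumption 1.2 holds with $\zeta=1/4$.

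Finally, slopes with $j\ge1$ that belong to distinct members of $\mathcal U$ are at least $1/n\ge\kappa$ apart. An initialization therefore identifies $U$. The tolerance threshold in Lemma E.1 is $2\sqrt{M/\sigma}\,k^{-k}\le2^{-k}/\sqrt\sigma$, and the success probability is at most $(2^kk^{2k}+1)/\lfloor e^{k^2/20}\rfloor<1/2$. ∎

### E.2 Proof of Theorem 4.2

Let $F(u)=\max_{j\in[k]}u_j$ and $\mathcal I=\{t:1/k\le\mathbb P(g_1>t)\le2/k\}$. For large $k$, this interval has length less than $1$, its points satisfy $t^2\le2\log k$, and
$$\mathbb P(F(g)\in\mathcal I)=(1-1/k)^k-(1-2/k)^k\ge1/5.$$
Let $\nu$ and $\nu_t$ be the standard Gaussian law on $\mathbb R^k$ conditioned on $F\in\mathcal I$ and on $F=t$, respectively. Under $\nu_t$, a uniformly random coordinate equals $t$, and the others are independent Gaussians conditioned to be at most $t$.

**Step 1:** We show that $\nu_t$ has nearly Gaussian low-degree moments for $t\in\mathcal I$. Put $b_i=H_i(t)$ and $a_i=\mathbb E[H_i(g_1)\mid g_1\le t]$. Then $a_0=1$ and $a_i=-\omega b_{i-1}/\sqrt i$ for $i\ge1$, where
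$$\omega=\varphi_1(t)/\mathbb P(g_1\le t)=O(\sqrt{\log k}/k).$$
Let $S_{ab}=\sum_i7^{-i}a_ib_i$, and define $S_{aa}$ and $S_{bb}$ likewise. Lemma A.3(iii) gives $S_{bb}\le2k^{1/4}$. Moreover, $S_{aa}\le1+\omega^2S_{bb}$ and $|S_{ab}-1|\le\omega S_{bb}$. Summing over multi-indices $\beta$,
$$\sum_\beta7^{-|\beta|}(\mathbb E_{\nu_t}H_\beta)^2=\frac1kS_{bb}S_{aa}^{k-1}+\frac{k-1}kS_{ab}^2S_{aa}^{k-2}\le1+k^{-1/2}.$$
By Cauchy–Schwarz, every polynomial $q$ satisfies
$$|\mathbb E_{\nu_t}q-\mathbb Eq(g)|\le7^{(\deg q)/2}k^{-1/4}\|q(g)\|_{L_2}. \tag{16}$$

Let $m_0=\lfloor(\log k)/30\rfloor$, and take $q$ of degree at most $m_0$ with $\|q(g)\|_{L_2}=1$. Applying (16) to $q^2$ and $q^4$, together with Lemma A.3(i), gives $\mathbb E_{\nu_t}q^2\ge1/2$ and $\mathbb E_{\nu_t}q^4\le2\cdot7^{2m_0}$. By Hölder's inequality, $\mathbb E_{\nu_t}|q|\ge7^{-m_0}/4$. Comparing with (16), we obtain
$$|\mathbb Eq(g)-\mathbb E_{\nu_t}q|\le\mathbb E_{\nu_t}|q|\quad\text{whenever }\deg q\le m_0. \tag{17}$$

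**Step 2:** We make these moments exactly Gaussian. Consider the functions
$$q(u)=\sum_{|\beta|\le m_0}c_\beta(F(u))H_\beta(u)$$
with bounded measurable coefficients $c_\beta$. By (17), the functional $q\mapsto\mathbb E_\nu[c_0(F)-q]$ is well defined on this subspace of $L_1(\nu)$ and has norm at most $1$. By the Hahn–Banach theorem, it is represented by a function $\psi$ with $|\psi|\le1$.

Thus $(1+\psi)\nu$ is a probability measure whose conditional moments given $F$ are Gaussian up to degree $m_0$. Its density is at most $10$ times the Gaussian density. Averaging over coordinate permutations preserves both properties and gives each piece probability $1/k$.

Apply Lemma E.1 with $p=k$, $n=d$, $M=10$, and $m=m_0+1$, and take $x=\xi$. The slopes are the columns of $U$, so $\kappa=\sqrt2$. Columns of distinct members of $\mathcal U$ are at distance at least $1$, and hence an initialization identifies $U$. This gives the lower bound. The identities for the first two conditional moments follow from $m_0\ge2$. ∎
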